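\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Absence of first-order transitions in strongly disordered, weakly compressible Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Ising models with independent Gaussian couplings of nonzero mean, in any dimension. Suppose that the mean of each coupling is at most a small fraction of its standard deviation, the fraction depending only on the coordination. We prove that the specific heat of the rigid model is then at most $k_B$ per coupling at every temperature, and that the free energy has locally Lipschitz derivatives. Arbitrary multispin interactions of finite range are allowed. It follows that the weakly biased Edwards-Anderson model, weakly coupled to the volume, has no first-order transition at any temperature. The same holds on a harmonic lattice, above a temperature proportional to the square of the magneto-elastic coupling. The proof rests on a logarithmic Sobolev inequality for the law of the bond energies. This inequality is uniform in temperature and volume, although the law is not log-concave.
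\end{abstract}

\section{Introduction}

Elastic degrees of freedom can change the order of a magnetic transition. In a compressible Ising ferromagnet, a divergent specific heat makes the lattice unstable, and the continuous transition is replaced by a jump in volume \cite{domb,larkin,bergman}. Quenched disorder is expected to act in the opposite direction. Liarte, Salinas and Yokoi \cite{lsy}, motivated by mixed hydrogen-bonded crystals, studied this competition by coupling the Sherrington-Kirkpatrick (SK) model to the volume. Their replica-symmetric phase diagram has a first-order line where the mean coupling is large compared with its spread, and no tricritical point between the paramagnet and the spin glass. Short-range compressible spin glasses have been studied by simulations \cite{marshall}.

Whether disorder has this effect in finite dimensions is an old question. The Harris criterion \cite{harris} suggests that a random magnet has a finite specific heat, so that weak compressibility is harmless \cite{diluted}. Imry and Wortis \cite{imry} and Hui and Berker \cite{hui} argued that sufficiently strong disorder rounds first-order transitions. For rigid models in $d\le2$, Aizenman and Wehr \cite{aw} proved rounding by arbitrarily weak disorder. In $d\ge3$ weak disorder is not enough \cite{bk}. Strong bond disorder does not lead to a regime where correlations are known to decay, since a spin-glass phase is expected at low temperatures.

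There are rigorous results where gauge symmetry is available. Nishimori \cite{nishimori} bounded the specific heat on a special line of the phase diagram. For Gaussian couplings of zero mean, the averaged logarithm of the partition function is concave in $\beta^2$, which also bounds the specific heat. This was proved for mean-field models by Auffinger and Chen \cite{ac}, and for pair interactions on any graph in \cite[Lemma 4.2]{local}. A related argument, used by Boursier and Mourrat \cite{bm} and in \cite{chain}, is our starting point. Conditionally on a Gibbs sample, Gaussian couplings have a log-concave law. The Brascamp-Lieb inequality \cite{bl} bounds conditional variances, and gauge symmetry then removes the conditioning. Any nonzero mean destroys this last step.

We treat couplings of nonzero mean, which are the ones that can drive a first-order transition. We prove that if every coupling of a finite-range Ising Hamiltonian is given a sufficiently large Gaussian spread, there is no latent heat, in any dimension and at any temperature. We then exclude first-order transitions in the corresponding weakly compressible models. The difficulty is that the law of the bond energies fails to be log-concave in rare regions, which occur with positive density. We overcome it by a variational version of the Bakry-\'Emery argument \cite{be}, built on Rothaus's use of extremal functions \cite{rothaus}. In the Conclusions we show that on the square lattice the first-order transition returns when the disorder is weak.

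\section{The compressible Edwards-Anderson model}

We set $k_B=1$ and $\beta=1/T$. Take a box of $N$ sites in $\mathbb{Z}^d$, with spins $S_i=\pm1$. For a nearest-neighbour bond $e=\{i,j\}$, write $S_e=S_iS_j$. The lattice version of the model of \cite{lsy} has the Hamiltonian
\begin{equation}\label{hv}
\cH=-[1-\gamma(v-v_0)]\sum_eJ_eS_e+\tfrac12kN(v-v_0)^2 ,
\end{equation}
where $v$ is the specific volume, $k>0$ and $\gamma\ne0$. The $J_e$ are independent Gaussian variables of mean $J_0$ and variance $J^2$, and $\E$ denotes the average over them.

At pressure $p$ we add $pvN$ and integrate over $v\in\R$. Put $\xi=1-\gamma(v-v_0)$ and $a=1+\gamma p/k$. Laplace's method gives the free energy per site
\begin{equation}\label{gibbs}
g(T,p)=pv_0-\frac{p^2}{2k}+\min_\xi\Big[\frac{k}{2\gamma^2}(\xi-a)^2-T\,P(\xi/T)\Big],
\end{equation}
where $P(b)=\lim N^{-1}\E\ln\sum_S\exp(b\sum_eJ_eS_e)$ refers to the rigid lattice. The existence and self-averaging of this limit are standard.

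To include phonons, let $E$ be the set of bonds and give each bond a strain $\varepsilon_e$. The vector $\varepsilon$ ranges over a linear subspace of $\R^E$, for instance the strains produced by atomic displacements. The Hamiltonian at pressure $p$ is
\begin{equation}\label{hph}
\cH=-\sum_eJ_e(1-\gamma\varepsilon_e)S_e+\tfrac12\,\varepsilon\cdot K\varepsilon+p\sum_e\varepsilon_e ,
\end{equation}
where $K\ge k$ is a nonrandom symmetric operator on that subspace. Let $\Gamma$ be its inverse, extended by zero to the orthogonal complement, so that $0\le\Gamma\le1/k$. Apart from the partition function of the free lattice, integration over $\varepsilon$ leaves the four-spin Hamiltonian
\begin{equation}\label{heff}
\cH_{\rm eff}=-\sum_eJ_eS_e-\tfrac12\sum_{e,f}(p+\gamma J_eS_e)\,\Gamma_{ef}\,(p+\gamma J_fS_f).
\end{equation}
We assume no decay of $\Gamma_{ef}$, so acoustic phonons are allowed.

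Our estimates hold for general interactions. From now on, $E$ is a finite family of nonempty finite sets of sites, still called bonds, and $S_e=\prod_{i\in e}S_i$. Each bond intersects at most $D$ bonds, itself included. For nearest neighbours in $\mathbb{Z}^d$ we may take $D=4d$. The couplings $J_e$ are independent Gaussian variables, with means $\mu_e$ and standard deviations $\sigma_e>0$. Our assumption of strong disorder is
\begin{equation}\label{A}
|\kappa_e|\le \frac{c_0}{D}\quad\text{for all }e,\qquad\text{where }\kappa_e=\frac{\mu_e}{\sigma_e}\text{ and }c_0=10^{-4}.
\end{equation}
We write $\Var_T$ for the thermal variance at fixed couplings.

\begin{theorem}[rigid lattice]\label{t1}
Let $\cH=-\sum_eJ_eS_e$, and assume \eqref{A}. For every $\beta>0$ and every $u\in\R^E$,
\begin{align}
\beta^2\,\E\Var_T(\cH)&\le\min\Big\{|E|,\ \tfrac87\beta^2\sum_e\sigma_e^2\Big\},\label{heat}\\
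\E\Var_T\Big(\sum_eu_eS_e\Big)&\le9D|u|^2.\label{susc}
\end{align}
For a periodic model of finite range on $\mathbb{Z}^d$, the limiting free energy has locally Lipschitz first derivatives in $T>0$, in the means and in the standard deviations, wherever \eqref{A} holds strictly.
\end{theorem}

\begin{theorem}[compressible lattice]\label{t2}
Let $d\ge1$, $J>0$ and $|J_0|\le c_0J/(4d)$.
\begin{enumerate}
\item[(a)] In the model \eqref{hv}, the volume and the entropy are locally Lipschitz functions of $(T,p)$ in the region $T>0$, $k+\gamma p>4d\gamma^2J$.
\item[(b)] In the model \eqref{hph}, the second derivatives of $N^{-1}\E\ln\sum_Se^{-\beta\cH_{\rm eff}}$ in $(T,p)$ are bounded on compact subsets of the region $T>2\gamma^2J^2/k$. The bound is uniform in $N$ and in the harmonic lattice. Hence no thermodynamic limit has a jump of volume or entropy in that region.
\end{enumerate}
\end{theorem}

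\section{Law of the bond energies}

Draw the couplings, then draw $S$ from the Gibbs measure, and set $x_e=J_eS_e/\sigma_e$. Suppose that the Boltzmann weight is proportional to $e^{w(x)}$, where
\begin{equation}\label{w}
w(x)=h\cdot x+\tfrac12\,x\cdot Qx,\qquad h\in\R^E,\quad 0\le Q\le\tfrac12 .
\end{equation}
The rigid model has $h_e=\beta\sigma_e$ and $Q=0$. The model \eqref{heff} has $Q=\beta\gamma^2J^2\Gamma$.

The Gibbs probability of $S$ is $e^{-\varphi(x)}$, with
\[
\varphi(x)=\ln\sum_{S'}e^{w(xS')}-w(x),\qquad (xS')_e=x_eS'_e .
\]
The first term is convex, so $\nabla^2\varphi\ge-Q$. Changing variables from the couplings to $x$, as in \cite{nishimori}, we find that $(x,S)$ has the density
\[
(2\pi)^{-|E|/2}\exp\Big[-\tfrac12|\kappa|^2-\tfrac12|x|^2-\varphi(x)+\sum_e\kappa_ex_eS_e\Big].
\]
Let $\langle\cdot\rangle_y$ be the spin measure proportional to $\exp\sum_ey_eS_e$. The conditional law of $S$ given $x$ is then $\langle\cdot\rangle_{\kappa x}$, where $(\kappa x)_e=\kappa_ex_e$. The law of $x$ is
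\begin{equation}\label{rho}
\rho_\kappa(dx)=(2\pi)^{-|E|/2}e^{-|\kappa|^2/2-V(x)}dx,\qquad V=\tfrac12|x|^2+\varphi-\psi_\kappa,
\end{equation}
with $\psi_\kappa(x)=\ln\sum_S\exp\sum_e\kappa_ex_eS_e$. Note that $|x_e|=|J_e|/\sigma_e$, so the magnitudes of the $x_e$ have a known law at every temperature.

For $\kappa=0$ the potential $V$ is uniformly convex. For $\kappa\ne0$ it need not be convex. To see this, take the rigid nearest-neighbour model in $d\ge2$, with all $\kappa_e=\kappa>0$. Let $x_e\to+\infty$ inside each half of the box, and let $y$ be the sum of $x_e$ over the $n$ bonds between the halves. Up to affine terms, $\varphi-\psi_\kappa$ tends to $\ln\cosh(\beta Jy)-\ln\cosh(\kappa y)$. Unless $\beta J=\kappa$, this produces negative curvature of order $n$. The next theorem shows that such regions do no harm.

\begin{theorem}\label{t3}
Assume \eqref{A} and \eqref{w}, and let $\rho=\rho_\kappa$. If $F$ is smooth, and $F$ and $\nabla F$ grow at most polynomially, then
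\begin{align}
\Ent_\rho(F^2)&\le32\int|\nabla F|^2\,d\rho,\label{lsi}\\
\Var_\rho(F)&\le\int\nabla F\cdot\big(\tfrac78+\nabla^2\varphi\big)^{-1}\nabla F\,d\rho.\label{var}
\end{align}
\end{theorem}

Here $\Ent_\nu(F^2)=\int F^2\ln\big(F^2/\int F^2d\nu\big)d\nu$. We use two standard facts \cite{bgl}. The first is the entropy inequality
\begin{equation}\label{entineq}
\int UF^2\,d\nu\le\Ent_\nu(F^2)+\Big(\int F^2d\nu\Big)\ln\int e^Ud\nu .
\end{equation}
The second is that a measure $\nu$ which satisfies \eqref{lsi} and has mean $m$ obeys
\begin{equation}\label{herbst}
\Var_\nu(x_e)\le16,\qquad \ln\int e^{\theta\cdot x}d\nu\le\theta\cdot m+8|\theta|^2\quad(\theta\in\R^E).
\end{equation}

We first estimate the derivatives of $\psi_\kappa$. A \emph{chain} of length $n\ge0$ is a sequence of bonds $e_0,\dots,e_n$ in which consecutive bonds intersect. Its interior is $e_1,\dots,e_{n-1}$. Let $G(e,f)$ be the sum of $(2D)^{-n}$ over all chains from $e$ to $f$, where $n$ is the length. Then $G$ is symmetric and
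\begin{equation}\label{G}
\sum_fG(e,f)\le2 .
\end{equation}
Given $y\in\R^E$, open the bonds independently with probabilities $q_e=\min\{1,4|y_e|\}$. Two bonds are \emph{joined} if some chain between them has an open interior. Let $\tau_y(e,f)$ be the probability of this event. The following lemma is a form of the disagreement argument of \cite{vdb}.

\begin{lemma}\label{l1}
We have $|\langle S_eS_f\rangle_y-\langle S_e\rangle_y\langle S_f\rangle_y|\le2\tau_y(e,f)$. If $y$ vanishes on $B\subset E$ and $y'=y$ outside $B$, then $|\langle S_f\rangle_{y'}-\langle S_f\rangle_y|\le2\sum_{e\in B}\tau_y(e,f)$.
\end{lemma}

\begin{proof}
Sample $S$ and $S'$ independently from $\langle\cdot\rangle_y$ and $\langle\cdot\rangle_{y'}$. For $e\notin B$, write the joint weight as
\[
e^{y_e(S_e+S'_e)}=e^{-2|y_e|}(1+r_e),\qquad 0\le r_e\le e^{4|y_e|}-1 .
\]
Expand the product of these weights, and call $e$ open when $r_e$ is chosen. Given the spins, bonds are open independently with probabilities $r_e/(1+r_e)\le q_e$. So the open set is dominated by the percolation above.

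Fix the open set, and let $X$ be the union of $f$ and the open bonds joined to $f$. Each open bond is contained in $X$ or disjoint from it. If $f$ is joined to no bond of $B$, then $X$ meets no bond of $B$. Exchanging $S$ and $S'$ on $X$ then preserves the weight and reverses $S_f-S'_f$. This proves the second bound. For the first, take $B=\emptyset$. The covariance is the mean of $\frac12(S_e-S'_e)(S_f-S'_f)$, and the exchange reverses this product unless $e$ is joined to $f$.
\end{proof}

The next lemma says that a vector field cannot concentrate on the regions of negative curvature unless it has a large gradient.

\begin{lemma}\label{l2}
Let $\kappa$ satisfy \eqref{A}. Let $\nu$ be a probability measure, on $\R^E$ or on a ball, which satisfies \eqref{lsi}. Suppose that $|\int x_e\,d\nu|\le32$ whenever $\kappa_e\ne0$. Then
\begin{equation}\label{tau}
\|\tau_{\kappa x}(e,f)\|_{L^2(\nu)}\le2D\,G(e,f).
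\end{equation}
Moreover, every smooth bounded vector field $z$ with bounded gradient satisfies
\begin{equation}\label{form}
\int z\cdot\nabla^2\psi_\kappa\,z\,d\nu\le\frac18\int\big(|z|^2+|\nabla z|^2\big)d\nu,\qquad|\nabla z|^2=\sum_{e,f}(\partial_ez_f)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be a set of $n$ bonds on which $\kappa$ does not vanish. Insert $x_e^2\le32^2(e^{x_e/32}+e^{-x_e/32})$, expand, and apply \eqref{herbst}. This gives
\[
\int\prod_{e\in C}x_e^2\,d\nu\le\big(2\cdot32^2\,e^{1+1/128}\big)^n\le75^{2n}.
\]
Since $q_e\le4|\kappa_ex_e|$ and $300c_0\le1/32$, every set $C$ of $n$ bonds satisfies
\begin{equation}\label{prod}
\Big\|\prod_{e\in C}q_e\Big\|_{L^2(\nu)}\le(32D)^{-n}.
\end{equation}
A union bound over chains of distinct bonds proves \eqref{tau}.

Let $n_e$ be the size of the set consisting of $e$ and the open bonds joined to it. Let $\bar n_e(x)$ be its mean over the percolation. Counting plane trees shows that there are at most $(4D)^{n-1}$ connected sets of $n$ bonds containing $e$. By \eqref{prod}, the probability that $n_e=n$, averaged over $\nu$, is at most $8^{1-n}$. Jensen's inequality gives
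\[
\ln\int e^{\bar n_e}d\nu\le\ln\sum_{n\ge1}e^n8^{1-n}\le2 .
\]
By \eqref{entineq} and \eqref{lsi}, it follows that $\int\bar n_ez_e^2\,d\nu\le\int(32|\nabla z_e|^2+2z_e^2)\,d\nu$.

Finally, $\sum_f\tau_{\kappa x}(e,f)\le D\bar n_e$. Lemma \ref{l1} and the symmetry of $\tau$ therefore give
\[
z\cdot\nabla^2\psi_\kappa\,z\le\frac{2c_0^2}{D^2}\sum_{e,f}\tau_{\kappa x}(e,f)|z_ez_f|\le\frac{2c_0^2}{D}\sum_e\bar n_ez_e^2 .
\]
This proves \eqref{form}, because $64c_0^2\le1/8$.
\end{proof}

Lemma \ref{l2} assumes the inequality that we want to prove. We avoid circularity by applying it to a measure that violates \eqref{lsi} for $\rho$ as much as possible. Such a measure turns out to satisfy \eqref{lsi} itself. To control its mean, we also allow the bias $\kappa_e$ to be switched off, with a reward for doing so on bonds where the mean is large.

\begin{proof}[Proof of Theorem \ref{t3}]
Fix a closed ball $\Omega$, centred at the origin, of radius at least $2|E|^{1/2}$. Markov's inequality gives $\rho_\kappa(\Omega)\ge\frac12$ for every $\kappa$ satisfying \eqref{A}. It suffices to prove the theorem for the measures conditioned on $\Omega$, and then let the radius grow. In this proof all the measures $\rho_\kappa$ are so conditioned. They satisfy
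\begin{equation}\label{mean}
\int|x_e|\,d\rho_\kappa\le2(1+\kappa_e^2)^{1/2}\le3 .
\end{equation}

We prove \eqref{lsi} by induction on the number of nonzero entries of $\kappa$. The argument includes the initial case $\kappa=0$.

Let $s\in\{-1,0,1\}^E$ have support $A$ contained in the support of $\kappa$. Let $\rho^A$, $V^A$ and $\psi^A$ be the objects in \eqref{rho} with $\kappa$ set to zero on $A$. Define
\[
\lambda^A_f=8-2\sum_{e\in A}G(e,f),
\]
which lies in $[4,8]$ by \eqref{G}. For a probability measure $\nu=e^u\rho^A$, put
\[
\cJ(s,\nu)=\int\Big[u-\sum_f\lambda^A_f(\partial_fu)^2+s\cdot x\Big]d\nu-16|A| .
\]
Inequality \eqref{lsi} says that $\cJ(0,\nu)\le0$ for all $\nu$. Since $\cJ(0,\rho_\kappa)=0$, it suffices to show that the maximum of $\cJ$ over both arguments is zero.

\medskip
\emph{Step 1: existence of a maximizer.} This step is classical \cite{rothaus}. There are finitely many $s$. For each of them, regard $\cJ$ as a functional of $\phi=e^{u/2}\in H^1(\Omega)$. The Sobolev inequality bounds the entropy by $\delta\|\nabla\phi\|_2^2+C_\delta$ for any $\delta>0$. Maximizing sequences are therefore bounded in $H^1$, and the compact Sobolev embedding gives a maximizer $\phi\ge0$. Elliptic regularity gives $\phi\in C^2(\Omega)$.

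After the coordinates are rescaled, $\tilde\phi=\phi\,e^{-V^A/2}$ satisfies $\Delta\tilde\phi\le C\tilde\phi(1+|\ln\tilde\phi|)$, with a Robin boundary condition. The strong maximum principle and the boundary point lemma hold for this nonlinearity \cite{vazquez}. So $\phi$ is positive, and hence smooth, up to the boundary.

Fix a joint maximizer $(s,\nu)$. Write $\lambda=\lambda^A$ and $L=\sum_e\lambda_e(\partial_e^2-\partial_eV^A\,\partial_e)$. The Euler-Lagrange equation is
\begin{equation}\label{EL}
u+2Lu+\sum_e\lambda_e(\partial_eu)^2+s\cdot x=\text{constant}.
\end{equation}
The boundary condition is $\sum_e\lambda_e\hat n_e\partial_eu=0$, where $\hat n$ is the outer normal.

\medskip
\emph{Step 2: the measure $\nu$ satisfies \eqref{lsi}.} Let $\nu'=e^\eta\nu$ be a probability measure, with $\eta$ smooth. Integration by parts gives
\[
\int\sum_e\lambda_e\,\partial_eu\,\partial_e\eta\,d\nu'=-\int\Big[Lu+\sum_e\lambda_e(\partial_eu)^2\Big]d\nu' .
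\]
Expanding $\cJ(s,\nu')$ and using \eqref{EL}, we obtain
\[
0\ge\cJ(s,\nu')-\cJ(s,\nu)=\int\Big[\eta-\sum_e\lambda_e(\partial_e\eta)^2\Big]d\nu' .
\]
Since $\lambda_e\le8$, this is \eqref{lsi} for $\nu$, with $F=e^{\eta/2}$. General $F$ follow by approximation.

\medskip
\emph{Step 3: the mean of $\nu$ is bounded on the biased bonds.} Let $m_e=\int x_e\,d\nu$, and let
\[
B=\{e\notin A:\ \kappa_e\ne0,\ |m_e|>32\}.
\]
Suppose that $B$ is not empty. Put $A'=A\cup B$, and extend $s$ to $s'$ by giving $s'_e$ the sign of $m_e$ on $B$. Write the same measure $\nu$ as $e^{u'}\rho^{A'}$. We compare $\cJ(s',\nu)$ with $\cJ(s,\nu)$, term by term.

The last two terms of $\cJ$ together increase by $\sum_{e\in B}(|m_e|-16)$.

By \eqref{rho}, $u'-u$ equals $\psi^A-\psi^{A'}$ plus a constant, and the constant is at least $-\ln2-\frac12c_0^2|B|$. Also $|\psi^A-\psi^{A'}|\le c_0\sum_{e\in B}|x_e|$, and $\int|x_e|\,d\nu\le|m_e|+4$ by \eqref{herbst}. Hence
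\[
\int(u'-u)\,d\nu\ge-\sum_{e\in B}(c_0|m_e|+1).
\]

For the gradient term, put
\[
\zeta=\nabla(\psi^A-\psi^{A'}),\qquad\delta_f=\lambda^A_f-\lambda^{A'}_f=2\sum_{e\in B}G(e,f).
\]
By Step 2 and the definition of $B$, Lemma \ref{l2} applies to $\nu$ with $\kappa$ set to zero on $A'$. The second part of Lemma \ref{l1} and \eqref{tau} give
\[
\|\zeta_f\|_{L^2(\nu)}\le\frac{2c_0}{D}\sum_{e\in B}2D\,G(e,f)=2c_0\delta_f .
\]
For $f\in B$ this bound follows directly from $|\zeta_f|\le c_0/D$. If $\delta_f=0$, then $\zeta_f=0$. Otherwise Young's inequality gives
\[
\lambda^{A'}_f(\partial_fu+\zeta_f)^2\le\lambda^A_f(\partial_fu)^2+\frac{\lambda^A_f\lambda^{A'}_f}{\delta_f}\,\zeta_f^2 .
\]
So the subtracted gradient term grows by at most $256c_0^2\sum_f\delta_f\le1024c_0^2|B|\le|B|$.

Adding the three contributions, we find
\[
\cJ(s',\nu)-\cJ(s,\nu)\ge\sum_{e\in B}\big[(1-c_0)|m_e|-18\big]>0 ,
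\]
which contradicts maximality. Thus $B$ is empty, and \eqref{form} holds for $\nu$ and $\psi^A$.

\medskip
\emph{Step 4: the maximum is zero.} Put $z_f=\lambda_f\partial_fu$. The operator $L_\nu=L+\sum_e\lambda_e\partial_eu\,\partial_e$ is symmetric with respect to $\nu$, up to boundary terms. Differentiating \eqref{EL} gives
\[
\partial_fu+s_f=-2L_\nu\partial_fu+2(\nabla^2V^Az)_f .
\]
Multiply by $z_f$, sum over $f$, and integrate by parts against $\nu$.

The boundary term on the right is nonnegative. Indeed, in the coordinates $x_e/\sqrt{\lambda_e}$ the domain is convex and $u$ satisfies the Neumann condition. Differentiating that condition along the boundary shows that the outer normal derivative of $|\nabla u|^2$ is nonpositive. We obtain
\[
\int\Big[\sum_f\frac{z_f^2}{\lambda_f}+s\cdot z\Big]d\nu\ \ge\ 2\int\Big[\sum_{e,f}\frac{\lambda_e}{\lambda_f}(\partial_ez_f)^2+z\cdot\nabla^2V^Az\Big]d\nu .
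\]
Now $4\le\lambda_e\le8$ and $\nabla^2V^A\ge\frac12-\nabla^2\psi^A$. With norms in $L^2(\nu)$, inequality \eqref{form} gives
\[
\tfrac14\|z\|^2+|A|^{1/2}\|z\|\ \ge\ \tfrac34\big(\|z\|^2+\|\nabla z\|^2\big).
\]
Hence $\|z\|^2\le4|A|$ and $\int|\nabla u|^2d\nu\le|A|/4$.

If $A$ is empty, then $u=0$ and $\cJ(s,\nu)=0$. If $A$ is not empty, then $\rho^A$ satisfies \eqref{lsi} by the induction hypothesis, so
\[
\int u\,d\nu\le8\int|\nabla u|^2d\nu\le2|A| .
\]
Applying \eqref{entineq}, \eqref{herbst} and \eqref{mean} to $\rho^A$ gives $\int s\cdot x\,d\nu\le(2+3+8)|A|$. Then $\cJ(s,\nu)\le(2+13-16)|A|<0$, which is impossible for a maximizer. This proves \eqref{lsi}.

\medskip
\emph{Step 5: the variance inequality.} By \eqref{lsi} and \eqref{mean}, Lemma \ref{l2} now applies to $\nu=\rho$. Solve $-\Delta U+\nabla V\cdot\nabla U=F-\int F\,d\rho$ with the Neumann condition, and put $M=\frac78+\nabla^2\varphi\ge\frac38$. Bochner's formula on the convex domain $\Omega$, followed by \eqref{form}, gives
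\[
\Var_\rho(F)\ge\int\big(|\nabla^2U|^2+\nabla U\cdot\nabla^2V\,\nabla U\big)d\rho\ge\int\nabla U\cdot M\nabla U\,d\rho .
\]
On the other hand, $\Var_\rho(F)=\int\nabla F\cdot\nabla U\,d\rho$. The Cauchy-Schwarz inequality with the matrix $M$ yields \eqref{var}.
\end{proof}

\section{Absence of first-order transitions}

We use repeatedly that an averaged thermal variance is at most the variance under the joint law of the couplings and the spins.

\begin{proof}[Proof of Theorem \ref{t1}]
Here $\varphi$ is convex. It equals $\ln Z+\beta\cH(S)$, where the partition function $Z$ depends only on the couplings. Hence $\beta^2\E\Var_T(\cH)\le\Var_\rho(\varphi)$.

Let $\langle\cdot\rangle$ be the thermal average, and let $C$ be the thermal covariance matrix of the variables $h_eS_e$. Differentiating $\varphi$ gives
\[
S_e\,\partial_e\varphi=h_e(\langle S_e\rangle-S_e),\qquad S_eS_f\,\partial_e\partial_f\varphi=C_{ef}.
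\]
Apply \eqref{var} to $F=\varphi$, and average first over $S$ at fixed couplings. The result is
\[
\Var_\rho(\varphi)\le\E\Tr\big[C(\tfrac78+C)^{-1}\big]\le\min\big\{|E|,\ \tfrac87|h|^2\big\},
\]
which proves \eqref{heat}.

For \eqref{susc}, condition on $x$. By Lemma \ref{l1}, \eqref{tau} and \eqref{G}, the mean conditional variance of $\sum_eu_eS_e$ is at most
\[
4D\sum_{e,f}G(e,f)|u_eu_f|\le8D|u|^2 .
\]
The conditional mean $F(x)=\sum_eu_e\langle S_e\rangle_{\kappa x}$ satisfies $\|\partial_fF\|_{L^2(\rho)}\le4c_0\sum_eG(e,f)|u_e|$, by the same estimates. So \eqref{var} gives $\Var_\rho(F)\le\frac87\cdot64c_0^2|u|^2$. Adding the two parts proves \eqref{susc}.

Finally, regard $\E\ln Z$ as a function of $\alpha_e=\beta\mu_e$ and $h_e=\beta\sigma_e$. Its second derivative in the direction $(\dot\alpha,\dot h)$ is
\[
\E\Var_T\Big[\dot h\cdot x+\sum_e(\dot\alpha_e-\kappa_e\dot h_e)S_e\Big]\le\tfrac{16}7|\dot h|^2+18D\sum_e(\dot\alpha_e-\kappa_e\dot h_e)^2 .
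\]
For periodic directions this is $O(N)$. A limit of convex functions with uniformly bounded Hessians has a Lipschitz gradient, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) By \eqref{heat}, $P'$ is Lipschitz on $b>0$, and almost everywhere
\[
0\le P''(b)\le d\min\{b^{-2},\tfrac87J^2\}\le\sqrt{8/7}\;dJ/b .
\]
On the whole real line, $P$ is Lipschitz with constant $d\,\E|J_e|\le2dJ$. The hypothesis reads $ka>4d\gamma^2J$. Thus every minimizer in \eqref{gibbs} satisfies $|\xi-a|\le2d\gamma^2J/k<a/2$.

For $\xi\ge a/2$, the second derivative of $TP(\xi/T)$ in $\xi$ is at most $3dJ/a<3k/(4\gamma^2)$, whatever the temperature. The bracket in \eqref{gibbs} is therefore uniformly convex on this range. Its $\xi$-derivative is locally Lipschitz in $(T,p)$, so the minimizer is unique and locally Lipschitz. The derivatives of $g$ are the partial derivatives of the expression in \eqref{gibbs} at the minimizer. They are locally Lipschitz as well.

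(b) Up to an additive constant, $w=-\beta\cH_{\rm eff}$ has the form \eqref{w}, because $Q=\beta\gamma^2J^2\Gamma\le\frac12$. If $\partial$ and $\partial'$ are derivatives in $T$ or $p$, then
\[
\partial\partial'\,\E\ln\sum_Se^w=\E\langle\partial\partial'w\rangle+\E\Cov_T(\partial w,\partial'w).
\]
Since $0\le\Gamma\le1/k$, both $|\partial\partial'w|$ and $|\nabla\partial w|^2$ are at most a constant times $|E|+|x|^2$ on compact sets of parameters. This quantity has mean $O(N)$. Inequality \eqref{var} gives $\Var_\rho(\partial w)\le\frac83\int|\nabla\partial w|^2d\rho=O(N)$, which completes the proof.
\end{proof}

Condition \eqref{A} requires $J_0/J$ to be of order $1/d$, whereas the mean-field scale is $1/\sqrt d$. Away from zero temperature, a different argument reaches that scale. Consider the rigid pair model on a simple graph of maximal degree $\Delta$, with Gaussian couplings of mean $J_0$ and variance $J^2$. The analogues of the variables of \cite{lsy} are $t=T/(J\sqrt\Delta)$ and $j_0=J_0\sqrt\Delta/J$.

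\begin{theorem}\label{t4}
There is a universal $c>0$ such that, if $|j_0|\le c\min\{1,t\}$, then $\beta^2\E\Var_T(\cH)\le2|E|\min\{1,\beta^2J^2\}$.
\end{theorem}

\begin{proof}
Write $S^i$ for $S$ with spin $i$ reversed. We use the following result of \cite{ajkpv}. Let $\mathsf m$ be a positive probability measure on $\{\pm1\}^N$. If the Hessian of the multilinear extension of $\ln\mathsf m$ has operator norm below a certain universal constant on $[-1,1]^N$, then
\begin{equation}\label{cube}
\Var_{\mathsf m}(f)\le C\sum_i\int\big(f(S^i)-f(S)\big)^2d\mathsf m ,
\end{equation}
with $C$ universal. We apply it to the disorder-averaged law $\mathsf m$ of $S$.

Put $\kappa=J_0/J$. Given $S$, the vector $x$ has density proportional to $\exp[-\frac12|x|^2-\varphi+\kappa\sum_ex_eS_e]$. Since $\varphi$ is convex, this law satisfies the Gaussian Poincar\'e and concentration inequalities. The law given $S^i$ has a density $W_i$ relative to it, proportional to $\exp(-2\kappa\sum_{e\ni i}x_eS_e)$. Concentration gives $\E[W_i^2|S]\le e^{8j_0^2}$. The Poincar\'e inequality then shows that the conditional covariance matrix $\Sigma$ of the $W_i$ satisfies $\|\Sigma\|\le8j_0^2e^{8j_0^2}$.

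For $i\ne j$,
\[
4S_iS_j\,\partial_i\partial_j\ln\mathsf m(S)=\ln\frac{\mathsf m(S^{ij})\,\mathsf m(S)}{\mathsf m(S^i)\,\mathsf m(S^j)}=\ln(1+\Sigma_{ij})+r_{ij},
\]
where $r_{ij}=0$ unless $e=\{i,j\}$ is a bond. For a bond, $r_{ij}$ is the change in the logarithm of the normalizing integral when the coefficient of $x_e$ moves from $-3\kappa S_e$ to $\kappa S_e$. Along this path, integration by parts and $|\partial_e\varphi|\le2\beta J$ bound the mean of $x_e$ in absolute value by $3|\kappa|+2\beta J$. Hence $\sum_j|r_{ij}|\le12j_0^2+8|j_0|/t$.

Also $\sum_j\Sigma_{ij}^2\le\|\Sigma\|^2$, which controls the error in replacing $\ln(1+\Sigma_{ij})$ by $\Sigma_{ij}$. The Hessian therefore has norm $O(c)$ at the vertices of the cube, and by multilinearity throughout it. So \eqref{cube} holds for small $c$.

For $f(S)=\E[F(x)|S]$ we have $f(S^i)-f(S)=\Cov(F,W_i|S)$. The squares of these differences sum to at most $\|\Sigma\|\Var(F|S)$. For small $c$, inequality \eqref{cube} gives $\Var_\rho(F)\le2\,\E\Var(F|S)$. The Brascamp-Lieb inequality bounds the right side by $2\int\nabla F\cdot(1+\nabla^2\varphi)^{-1}\nabla F\,d\rho$. We conclude as in the proof of \eqref{heat}.
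\end{proof}

\section{Conclusions}

Sufficiently strong Gaussian disorder in all couplings removes the latent heat of any finite-range Ising model, in any dimension. In the nearest-neighbour model, a weak coupling to the volume does not restore it. Some assumption on the strength of the disorder is needed, however small the magneto-elastic coupling. This follows from Domb's instability \cite{domb} by continuity.

\begin{proposition}\label{p1}
In the model \eqref{hv} with $d=2$, fix $J_0\ne0$, $\gamma\ne0$, $k$ and $p$, with $k+\gamma p>0$. For every sufficiently small $J$ there is a temperature at which $g(T,\cdot)$ is not differentiable at $p$. The volume thus has a jump.
\end{proposition}

\begin{proof}
The function $P$ is convex and Lipschitz, and it is even because the lattice is bipartite. Since $a>0$, every minimizer in \eqref{gibbs} lies in an interval $[a,a+C]$ that does not depend on $T$. With $r=(\xi/T)^2$, the problem is to maximize
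\[
\Phi(r)-\frac{kT}{2\gamma^2}\,r,\qquad\Phi(r)=P(\sqrt r)+\frac{ka}{\gamma^2}\sqrt r .
\]
If the maximizer were unique for every $T$, it would be continuous in $T$ and would take all positive values. Then $\Phi$ would have a supporting line from above at every point, and would be concave.

For $J=0$, $\Phi$ is not concave, because $P''$ diverges at the critical point \cite{onsager}. This failure is witnessed by three values of $r$. Disorder changes $P(b)$ by at most $2|b|J$, so the failure persists for small $J$. At some $T$ there are therefore two minimizers $\xi$. They give two smooth functions of the pressure that touch $g(T,\cdot)$ from above at $p$, with different slopes $v_0+(1-\xi)/\gamma$.
\end{proof}

In the description of mixed hydrogen-bonded crystals in \cite{lsy}, the mean coupling changes sign at an intermediate concentration, and the variance vanishes for the pure compounds. For weak magneto-elastic coupling, Theorem \ref{t2}(a) gives an interval of concentrations around that intermediate value with no first-order transition at any temperature. This holds in particular in three dimensions. On the square lattice, Proposition \ref{p1} gives a first-order transition at weak disorder.

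Our results do not locate the boundary between these regimes, and they do not address the existence of a spin-glass transition. The constant $c_0$ is far from optimal, and we do not know whether Theorem \ref{t4} extends to $T=0$ at fixed $j_0$. Every term of the rigid Hamiltonian must carry its own Gaussian disorder, so a uniform field is covered only in the presence of a random field. The model with phonons remains open below the temperature $2\gamma^2J^2/k$.

\end{document}
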